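# Stochastic Gradient Descent as Exponentially Accurate Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandt, Hoffman and Blei (2017) found the constant preconditioner that brings the stationary distribution of stochastic gradient descent (SGD) closest to a Bayesian posterior in Kullback–Leibler (KL) divergence. Their theorem concerns a continuous-time model with a quadratic loss and constant Gaussian noise. We treat the minibatch recursion itself, with the true posterior as target, for analytic unimodal models with $N$ observations and a fixed number $D$ of parameters. (1) For $D\ge2$ we construct a positive-definite preconditioner, polynomial of degree $k$ near the mode, whose KL error is at most $(C(k+1)/N)^{k+1}$. A degree proportional to $N$ gives error $e^{-cN}$. The updates use no injected noise, correction drift or rejection step. (2) A closed-form affine preconditioner gives error $O(N^{-2})$. (3) Unless an explicit cubic form vanishes, constant preconditioners cannot beat the order $1/N$, and for $D=1$ neither can uniformly smooth ones. (4) The exponential rate is optimal up to the constant in the exponent. The upper bounds hold for the iterates over exponentially long times, and for every stationary distribution at exponentially fine resolution.

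**Keywords:** approximate Bayesian inference, stochastic gradient descent, preconditioning, invariant measures

## 1 Introduction

With a constant learning rate, SGD keeps fluctuating around a minimum of the loss. Mandt et al. (2017) proposed to shape these fluctuations so that they imitate a posterior. Their central result is their Theorem 2, whose scalar counterpart is their Theorem 1. For minibatch size $S$ and gradient covariance $BB^\top$, it identifies the KL-optimal preconditioner as
$$H^*=\tfrac{2S}{N}(BB^\top)^{-1}.$$
They also show that the divergence is then zero. The derivation makes four idealizations: Gaussian gradient noise, constant noise covariance, continuous time and a quadratic loss.

Later work made the Gaussian limit rigorous and found its sharp error, which is of order $N^{-1/2}$ on the scale of the posterior. The Laplace approximation has an error of the same order. This leaves two questions:

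- Can preconditioning alone make SGD more accurate than a Gaussian approximation?
- What is the best accuracy that preconditioning can reach?

We answer them by letting the preconditioner depend on the current iterate. We apply one exact SGD step to the posterior and expand the relative change in density as a power series at the mode. The coefficients of degree two and higher can be cancelled directly, and conservation of mass controls the constant term. The linear term is the obstacle. It can be removed using symmetric linear matrix fields $Z$ with $y^\top Z(y)y\equiv0$, and nonzero fields of this kind exist exactly when $D\ge2$.

Our contributions are as follows.

1. We remove all four idealizations and show that, for $D\ge2$, preconditioned SGD attains every polynomial order of accuracy, and even KL error $e^{-cN}$ (Theorem 3 and Corollary 5).
2. We give the first correction to $H^*$ in closed form. It lowers the KL error from $O(N^{-1})$ to $O(N^{-2})$ (Corollary 6).
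3. We prove that state dependence is necessary, that $D\ge2$ is necessary for uniformly smooth preconditioners, and that the exponential rate cannot be improved (Theorems 7 and 8).

Section 2 reviews earlier work, and Section 3 sets up the one-step calculation. Sections 4 and 5 give the upper and lower bounds. The appendices contain the longer estimates.

## 2 Related Work

*Gaussian limits of SGD.* Liu et al. (2021) computed discrete-time stationary covariances for quadratic losses. Negrea et al. (2022) proved a large-sample Ornstein–Uhlenbeck limit and a Bernstein–von Mises theorem for stationary laws, and X. Wang et al. (2025) quantified the process limit in one dimension. For step size $\alpha$, Z. Wang et al. (2026) bounded the Wasserstein distance from the rescaled stationary law to its Gaussian limit by $O(\sqrt\alpha\log(1/\alpha))$. Seo (2026) obtained the sharp rate $\sqrt\alpha$ and describes concurrent results of Zhang and Xie. Haque et al. (2026) derived a lower bound from skewed noise. In the Bayesian setting $\alpha\asymp1/N$, so these results stop at order $N^{-1/2}$.

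*State-dependent preconditioning.* Stochastic-gradient MCMC adds Gaussian noise to the update (Welling and Teh, 2011), together with a correction drift when the preconditioner varies (Ma et al., 2015). The work closest to ours is that of Smith et al. (2018), who use minibatch noise alone, precondition with the inverse Fisher information, and add a correction drift. Their analysis takes the learning rate to zero, treats the noise as Gaussian, and gives no error rate.

*Modified equations.* Altering a scheme order by order to improve its invariant measure is an idea of Abdulle et al. (2014); see also Debussche and Faou (2012) and Vollmer et al. (2016). Those schemes choose their own noise and drift. Here the data dictate the noise, and one symmetric matrix multiplies noise and drift together. Truncating an analytic expansion at an order proportional to the inverse step size is a classical route to exponential accuracy (Benettin and Giorgilli, 1994). Our leading-order equation is the Hamilton–Jacobi equation associated with the large deviations of SGD, which Azizian et al. (2024) study.

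## 3 The Discrete-Time Chain Revisited

### 3.1 Problem Setup

Let $\mathcal L=\frac1N\sum_n\ell_n$ be a loss on $\mathbb R^D$, with gradient $g$ and posterior $f\propto e^{-N\mathcal L}$. We place the mode at $0$ and set $\mathcal L(0)=0$. Let $G$ be the average of $\nabla\ell_n$ over a uniform minibatch of fixed size $S$, so that $\mathbb EG=g$. With $h=1/N$ and independent minibatches, SGD with preconditioner $H=hK$ is
$$\theta_{t+1}=T(\theta_t),\qquad T(\theta)=\theta-hV(\theta),\qquad V=KG. \tag{1}$$
Define
$$A=\nabla^2\mathcal L(0),\qquad \Omega=\mathbb E[G(0)G(0)^\top],\qquad \Lambda=2\Omega^{-1}.$$
For sampling with replacement, $\Omega=BB^\top/S$ and $H^*=h\Lambda$. We make three assumptions, involving a constant $M\ge1$.

**Assumption 1.** $A\succeq I/M$ and $\Omega\succeq I/M$.

**Assumption 2.** Each $\ell_n$ is $C^2$ with $\|\nabla^2\ell_n\|\le M$. Its gradient extends holomorphically to the complex ball of radius $1/M$, and is bounded there by $M$.

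**Assumption 3.** For all $\theta$,
$$\theta\cdot g(\theta)\ge M^{-1}\min(1,|\theta|^2)\,\big(1+\mathbb E|G(\theta)|^2\big).$$

*Discussion of Assumptions 1–3.* The data are fixed. They may lie on a lattice, and the model may be misspecified. Convexity is not required. If every $\ell_n$ is convex, Assumption 3 follows from the other two after enlarging $M$: convexity gives $\theta\cdot g\ge c\min(1,|\theta|^2)$, and co-coercivity gives $\mathbb E|G(\theta)-G(0)|^2\le M\,\theta\cdot g$. Thus linear and logistic regression with bounded data, a Gaussian prior and a bounded mode are covered whenever Assumption 1 holds.

The stationary law of (1) can be fractal. In a location model with two data values it is a Bernoulli convolution, for which absolute continuity is an arithmetic question (see Varjú, 2019). For stationary laws we therefore use the divergence at resolution $\sigma$,
$$KL_\sigma(q\|f)=\sum_I q(I)\log\frac{q(I)}{f(I)},$$
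where $I$ ranges over the cells of a cubic grid of mesh $\sigma$.

*Conventions.* The recursion (1) is equivariant under linear changes of coordinates. We may therefore take $A=I$ and $\Lambda=\operatorname{diag}(\lambda_i)$, and we put $\lambda=\min_i\lambda_i$. This enlarges $M$ and distorts the grid by bounded amounts. Positive constants $c,C$ depend only on $M$ and $D$ unless stated otherwise, and may change from line to line.

Integrating Assumption 3 along rays gives $\mathcal L\ge\frac1{2M}\log(1+|\theta|^2)$, while $\mathcal L\le M|\theta|^2/2$. Hence, for large $N$,
$$cN^{D/2}e^{-MN|\theta|^2/2}\le f(\theta)\le CN^{D/2}(1+|\theta|^2)^{-N/(2M)}. \tag{2}$$

### 3.2 The Stationarity Defect

Let $P$ map the density of $\theta_t$ to that of $\theta_{t+1}$. When $T$ is invertible, write $T^{-1}(y)=y+hv(y)$. A change of variables gives $P(fu)=f\,Qu$, where
$$Qu=\mathbb E[w\,u(y+hv)],\qquad v=V(y+hv),\qquad w=\frac{\exp\{-\int_0^1g(y+shv)\cdot v\,ds\}}{\det(I-h\nabla V(y+hv))}. \tag{3}$$
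We call $\Phi=\mathbb Ew-1=Pf/f-1$ the *defect*. The first two terms of its expansion in $h$ will be
$$\Phi_0=\mathbb Ee^{-g\cdot V}-1,\qquad \Phi_1=\mathbb E\Big[e^{-g\cdot V}\Big(\operatorname{div}V-g^\top(\nabla V)V-\tfrac12V^\top(\nabla g)V\Big)\Big].$$

For a power series $F=\sum_\alpha F_\alpha y^\alpha$, let $\Pi_jF$ be its homogeneous part of degree $j$, and put
$$\|F\|_r=\sum_\alpha|F_\alpha|\,r^{|\alpha|}.$$
Vector and matrix coefficients carry the Euclidean and operator norms. These norms are submultiplicative, and $\|F(y+z(y))\|_r\le\|F\|_{r+\|z\|_r}$. With $\rho_0=1/(4M\sqrt D)$, Cauchy's estimates give $\|G\|_{\rho_0}+\|\nabla G\|_{\rho_0}\le C$.

**Lemma 1 (One step).** *Let $\rho\le\rho_0/2$ and $K=\Lambda+U$. Here $U$ is a symmetric matrix polynomial, possibly complex, of degree at most $k$ and with $\|U\|_\rho\le1$. If $(k+1)h\le c_\rho$, then (3) defines power series $v,w$ that depend holomorphically on $U$, and*
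$$\|v-V\|_\rho+\|w-e^{-g\cdot V}\|_\rho\le C_\rho(k+1)h. \tag{4}$$
*On the complex polydisc of radius $\rho/2$, uniformly in $k$,*
$$v=V+O_\rho(h),\qquad w=e^{-g\cdot V}+O_\rho(h),\qquad \Phi=\Phi_0+h\Phi_1+O_\rho(h^2). \tag{5}$$

The low-order terms of the defect are governed by one cubic form. With $\xi=\Lambda G(0)$ and $\Gamma=\Lambda\nabla G(0)$, set
$$\tau(y)=\mathbb E\big[(\xi\cdot y)\,y^\top\Gamma y-\tfrac16(\xi\cdot y)^3\big].$$
The first term measures how the noise covariance varies, and the second measures the skewness of the noise. For a symmetric matrix field $Z$ that is linear in $y$, define the linear form
$$\mathcal BZ=-3\,y\cdot\operatorname{div}Z-\operatorname{tr}Z,\qquad(\operatorname{div}Z)_j=\sum_i\partial_iZ_{ij}.$$

**Lemma 2 (Low-order terms).** *Let $K$ be a symmetric $C^4$ field with $K_0=K(0)$ and $Z=\Pi_1K$. Then $\Pi_0\Phi_0=\Pi_1\Phi_0=0$, and*
$$\Pi_2\Phi_0=y^\top\big(\tfrac12K_0\Omega K_0-K_0\big)y,\qquad \Pi_3\Phi_0=\tau+y^\top Zy+e,\qquad \Pi_1\Phi_1=-\tfrac12\Delta\tau+\mathcal BZ+e'.$$
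*For $K_0$ in a bounded set, $\|e\|_1+\|e'\|_1\le C\|K_0-\Lambda\|(1+\|Z\|_1)$.*

Both lemmas are proved in Appendix A.

## 4 SGD as High-Accuracy Inference

### 4.1 Polynomial Preconditioners

**Theorem 3 (Preconditioned SGD of degree $k$).** *Under Assumptions 1–3 there are constants $c,C>0$, depending only on $M$ and $D$, with the following property. Let $k\ge0$ be an integer with $k+1\le cN$, and suppose that $D\ge2$ or $k=0$. Put*
$$\mathcal E_k=\Big(\frac{C(k+1)}N\Big)^{k+1}.$$
*There is a smooth symmetric field $K$, with $\frac12\Lambda\preceq K\preceq2\Lambda$ and polynomial of degree at most $k$ on $\{|\theta|\le c\}$, such that:*

*(a) If $\theta_0\sim\mathcal N(0,(NA)^{-1})$, the law $p_t$ of $\theta_t$ satisfies*
$$KL(p_t\|f)\le\mathcal E_k+Ce^{-ct/N}\qquad\text{for all }t\le e^{cN}.$$

*(b) A stationary distribution exists, and every stationary distribution $q$ satisfies*
$$KL_\sigma(q\|f)\le\mathcal E_k\quad\text{for all }e^{-cN}\le\sigma\le1,\qquad\text{and}\qquad N\,W_1(q,f)^2\le\mathcal E_k.$$

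*For $k=0$ the preconditioner is $H^*$. Each derivative of $K$ is bounded independently of $k$ and $N$.*

Here $W_1$ is the 1-Wasserstein distance. To pass from a polynomial to a global field, fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^D$ and is supported in $[-\frac34,\frac34]^D$. We use
$$K(\theta)=\Lambda+\chi(\theta/\rho)\,U(\theta). \tag{6}$$
The following proposition, proved in Appendices B–D, reduces the theorem to finitely many equations.

**Proposition 4 (From defect to divergence).** *Let $\rho$ be sufficiently small in terms of $M$ and $D$. Let $U$ be a real symmetric matrix polynomial of degree at most $k$ with $\|U\|_\rho\le\sqrt\rho$. Suppose that*
$$\|\Pi_j\Phi\|_1\le L\,h^{(k+3-j)/2}\qquad\text{for }1\le j\le k+2. \tag{7}$$
*Then, for $k+1\le cN$, the field (6) satisfies (a) and (b), with constants depending on $M,D,\rho,L$.*

To interpret the exponent, note that $|y|\approx\sqrt h$ under the posterior, so (7) makes the defect of order $h^{(k+3)/2}$. The defect accumulates for about $N$ steps, and KL is quadratic in the result.

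**Proof of Theorem 3.** For $k=0$ take $U=0$. Lemma 2, (5) and Cauchy's estimates give $\|\Pi_1\Phi\|_1+\|\Pi_2\Phi\|_1=O_\rho(h)$, so (7) holds.

Now let $k\ge1$ and $D\ge2$. We will solve $\mathcal F(U)=0$, where
$$\mathcal F(U)=\Big(\sum_{j=2}^{k+2}\Pi_j\Phi,\ \ h^{-1}\Pi_1\Phi\Big).$$
The values of $\mathcal F$ are pairs $(p,l)$, where $p$ has monomials of degrees $2,\dots,k+2$ and $l$ is a linear form. We give such pairs the norm $\rho^{-2}\|p\|_\rho+\|l\|_\rho$. We compare $\mathcal F$ with the linear map
$$\mathcal MU=\big(y^\top Uy,\ \mathcal B\,\Pi_1U\big).$$

*Step 1: a right inverse of $\mathcal M$.* Write each monomial of $p$ as $y_iy_jy^{\alpha'}$, by a fixed rule, and replace it by $\frac12(e_ie_j^\top+e_je_i^\top)y^{\alpha'}$. This produces $U_p$ of degree at most $k$, with $y^\top U_py=p$ and $\|U_p\|_\rho\le\rho^{-2}\|p\|_\rho$. For a vector $a$, let
$$Z_a(y)=ay^\top+ya^\top-2(a\cdot y)I.$$
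We have $\operatorname{div}Z_a=(D-1)a$ and $\operatorname{tr}Z_a=-2(D-1)\,a\cdot y$. Therefore
$$y^\top Z_ay=0,\qquad\mathcal BZ_a=-(D-1)\,a\cdot y. \tag{8}$$
Since $D\ge2$, there is a unique $a$ with $\mathcal BZ_a=l-\mathcal B\Pi_1U_p$. Set $\mathcal R(p,l)=U_p+Z_a$. Then $\mathcal{MR}$ is the identity, and the norm of $\mathcal R$ is bounded in terms of $D$ alone.

*Step 2: the remainder.* We claim that for $\|U\|_\rho\le1$,
$$\|\mathcal F(U)-\mathcal MU\|\le C(\rho+\|U\|_\rho^2)+C_\rho(k+1)h, \tag{9}$$
where $C$ does not depend on $\rho$ or $k$.

For the first component, note that $\|g\cdot V\|_\rho\le C\rho$, $\|g-y\|_\rho\le C\rho^2$ and $\|\mathbb E[GG^\top]-\Omega\|_\rho\le C\rho$. Expand the exponential in $\Phi_0$ and use $\Lambda\Omega=2I$. In the norm $\|\cdot\|_\rho$ this gives
$$\Phi_0=y^\top\big(\tfrac12K\Omega K-K\big)y+O(\rho^3)=y^\top\big(U+\tfrac12U\Omega U\big)y+O(\rho^3).$$
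By (4), $\|\Phi-\Phi_0\|_\rho\le C_\rho(k+1)h$. Discarding monomials does not increase the norm, so the first component obeys (9).

For the second component, (5) and $\Pi_1\Phi_0=0$ give $h^{-1}\Pi_1\Phi=\Pi_1\Phi_1+O_\rho(h)$. By Lemma 2 and $\rho\|\Pi_1U\|_1\le\|U\|_\rho$,
$$\|\Pi_1\Phi_1-\mathcal B\Pi_1U\|_\rho\le C\rho+C\|U\|_\rho(\rho+\|U\|_\rho).$$
This proves (9).

*Step 3: a fixed point.* Define $\Psi(U)=-\mathcal R(\mathcal F(U)-\mathcal MU)$. Fix $\rho$ small, and then require $(k+1)h$ to be small in terms of $\rho$. On the complex ball $\|U\|_\rho\le2\sqrt\rho$, the map $\Psi$ is holomorphic and bounded by $C\rho$. By Cauchy's estimate, its Lipschitz constant on the ball of radius $\sqrt\rho$ is at most $C\sqrt\rho\le\frac12$.

Thus $\Psi$ is a contraction of the smaller ball into itself. It preserves real polynomials, so its fixed point $U$ is real. Applying $\mathcal M$ to $U=\Psi(U)$ gives $\mathcal F(U)=0$. Hence (7) holds with $L=0$, and Proposition 4 yields (a) and (b). The bounds on $K$ and its derivatives follow from $\|U\|_\rho\le\sqrt\rho$ and Cauchy's estimates. ∎

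**Corollary 5 (Exponential accuracy).** *For $D\ge2$ and large $N$, some smooth positive-definite preconditioner gives*
$$KL(p_t\|f)\le e^{-cN}\qquad\text{for all }N^2\le t\le e^{cN}.$$
*Each of its stationary distributions satisfies $KL_\sigma(q\|f)+W_1(q,f)\le e^{-cN}$ for all $e^{-cN}\le\sigma\le1$.*

**Proof.** Take $k+1=\lfloor c'N\rfloor$, with $c'$ so small that Theorem 3 applies and $Cc'\le1/e$. Then $\mathcal E_k\le e^{-\lfloor c'N\rfloor}$. ∎

### 4.2 An Affine Preconditioner in Closed Form

**Corollary 6 (First correction).** *Let $D\ge2$. In coordinates where $A=I$, use (6) with a small fixed $\rho$ and*
$$U(\theta)=-\tfrac16\nabla^2\tau(\theta)+a\theta^\top+\theta a^\top-2(a\cdot\theta)I,\qquad a=\frac{\nabla\Delta\tau}{6(D-1)}.$$
*For large $N$, conclusions (a) and (b) hold with $\mathcal E_k$ replaced by $C/N^2$.*

**Proof.** The field $U$ is linear, so $\|U\|_\rho\le C\rho\le\sqrt\rho$. Euler's identity and (8) give
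$$y^\top Uy=-\tau,\qquad\mathcal BU=\tfrac23\Delta\tau-\tfrac16\Delta\tau=\tfrac12\Delta\tau.$$
By Lemma 2, $\Pi_2\Phi_0$, $\Pi_3\Phi_0$ and $\Pi_1\Phi_1$ all vanish. By (5), $\Pi_1\Phi=O(h^2)$, while $\Pi_2\Phi$ and $\Pi_3\Phi$ are $O(h)$. This gives (7) with $k=1$. ∎

*Remark on cost.* The form $\tau$ involves only moments of gradients and Hessians at the mode. The affine preconditioner adds $O(D^3)$ operations per step. A preconditioner of degree $k$ has $\binom{D+k}{k}$ matrix coefficients, so high degrees are feasible only in low dimension. We claim no computational advantage over deterministic refinements of the Laplace approximation, such as that of Durante et al. (2024).

## 5 Limits of Preconditioning

In this section $K$ is a symmetric field with $L^{-1}I\preceq K\preceq LI$. Constants may also depend on $L$, and $N$ is large.

### 5.1 Constant Preconditioners and Dimension One

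**Theorem 7 (The $1/N$ barrier).** *Let Assumptions 1–3 hold. Suppose that $K$ is constant, or that $D=1$ and the first four derivatives of $K$ are continuous and bounded by $L$. Then every stationary distribution $q$ satisfies, for all $\sigma\le N^{-3/2}$,*
$$\sqrt{KL(q\|f)}\ \ge\ \sqrt{KL_\sigma(q\|f)}\ \ge\ \frac{c\,\|\tau\|_1}{\sqrt N}-\frac CN.$$

**Proof.** The first inequality is data processing. For the second, put $\delta=\sqrt h$. Since $|T(\theta)-\theta|\le Ch(1+|\theta|)$, only points with $|\theta|\le2\delta$ can be mapped into the ball of radius $\delta$. The map $T$ is a diffeomorphism near the mode, so (3) applies on that ball. The Taylor expansion that proves (5) applies as well. For $|x|\le1$ we obtain
$$N\Phi(\delta x)=\pi(x)+O(h),\qquad\pi=\Pi_2\Phi_0+\Pi_0\Phi_1+\delta\,(\Pi_3\Phi_0+\Pi_1\Phi_1).$$

The four terms of $\pi$ have different degrees. Because $\frac12K_0\Omega K_0-K_0=\frac12K_0\Omega(K_0-\Lambda)$, the first has norm at least $c\|K_0-\Lambda\|$. This absorbs the errors $\delta e$ and $\delta e'$ of Lemma 2, and so
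$$\|\pi\|_1\ge\delta\big(\|\tau+y^\top Zy\|_1+\|\mathcal BZ-\tfrac12\Delta\tau\|_1\big).$$
If $K$ is constant, then $Z=0$. If $D=1$, write $\tau=\tau_3y^3$ and $Z=\zeta y$; the bracket is then $|\tau_3+\zeta|+|3\tau_3+4\zeta|\ge|\tau_3|/4$. In both cases $\|\pi\|_1\ge\delta\|\tau\|_1/4$. We may assume $\pi\ne0$.

Fix a nonzero smooth $\chi_0\ge0$ supported in the unit ball, and define
$$\psi(\theta)=\frac{(\chi_0\pi)(\theta/\delta)}{\|\pi\|_1},\qquad\Theta(\theta)=N\,\mathbb E[\psi(T\theta)-\psi(\theta)].$$
Stationarity gives $\int\Theta\,dq=0$, the identity underlying the relations of Yaida (2019). By (2) and the equivalence of norms on polynomials of degree at most three,
$$\int\Theta f=\int\psi\,N\Phi\,f\ge c\|\pi\|_1-Ch.$$

The function $\Theta$ is supported in $\{|\theta|\le2\delta\}$, where $|g|\le C\delta$. Taylor's formula gives
$$\Theta=-(Kg)\cdot\nabla\psi+h\,\mathbb E\int_0^1(1-s)\,V^\top\nabla^2\psi(\theta-shV)\,V\,ds.$$
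Hence $|\Theta|\le C$ and $|\nabla\Theta|\le C/\delta$. On each grid cell, $\Theta$ is therefore within $C\sigma/\delta\le Ch$ of a constant. Pinsker's inequality now yields $c\|\pi\|_1-Ch\le C\sqrt{KL_\sigma(q\|f)}+Ch$. ∎

For example, take $\ell_n=\frac12|\theta-x_n|^2$ and $S=1$. Then $\tau=-\frac16\mathbb E(\xi\cdot y)^3$, which is nonzero whenever the data have a nonzero third central moment. When $\|\tau\|_1$ stays bounded below, Theorems 3 and 7 show that $H^*$ has error of exact order $1/N$. No other constant preconditioner in this class has a better order.

### 5.2 An Exponential Floor

**Theorem 8 (Optimality of the exponential rate).** *Let $\ell_n=\frac12|\theta-x_n|^2$, with $|x_n|\le M$ and $\sum_nx_n=0$. For every measurable $K$ as above, every stationary distribution $q$ and every $\sigma\le1$,*
$$KL(q\|f)\ge KL_\sigma(q\|f)\ge e^{-CN}.$$

**Proof.** For $|\theta|\ge R_0:=4L^2M$ and every minibatch,
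$$|T\theta|^2-|\theta|^2\le-\tfrac{2h}L|\theta|^2+2hLM|\theta|+h^2L^2(|\theta|+M)^2\le-\tfrac hL|\theta|^2.$$
For $|\theta|\le R_0$, each step has length at most $1$. Every trajectory thus enters the ball of radius $R_0+1$ and stays there, so $q$ is supported in that ball. The cells charged by $q$ lie in the ball $E$ of radius $R_0+1+\sqrt D$. Since $f=\mathcal N(0,I/N)$,
$$KL_\sigma(q\|f)\ge-\log f(E)\ge f(E^c)\ge e^{-CN}.\qquad∎$$

## 6 Conclusions

The preconditioner of Mandt et al. is the degree-zero member of a family of preconditioners for the actual minibatch chain. In dimension at least two, each additional degree gains a power of $N$ in KL divergence, and the best worst-case accuracy is $e^{-\Theta(N)}$. In dimension one, the cubic form $\tau$ holds uniformly smooth preconditioners at order $1/N$.

We have not bounded the stationary KL divergence below resolution $e^{-cN}$, and we have not tracked how the constants depend on $D$. Multimodal posteriors are also outside our assumptions.

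## Appendix A. One-Step Expansions

**Proof of Lemma 1.** Let $C_0=2(\|\Lambda\|+1)\sup\|G\|_{\rho_0}$, the supremum being over minibatches, and let $\rho'=\rho+C_0h$. For small $(k+1)h$ we have $\rho'\le\rho_0$ and $(\rho'/\rho)^k\le2$. Since $K$ has degree at most $k$,
$$\|V\|_{\rho'}\le C_0,\qquad\|\nabla V\|_{\rho'}\le C_\rho(k+1).$$
So $v\mapsto V(y+hv)$ maps the ball $\|v\|_\rho\le C_0$ into itself, with Lipschitz constant $C_\rho(k+1)h\le\frac12$. Its fixed point is a uniform limit of holomorphic functions of $U$, and satisfies $\|v-V\|_\rho\le C_\rho(k+1)h$. In the same norm, the exponent in (3) is $-g\cdot V+O_\rho((k+1)h)$ and the determinant is $1+O_\rho((k+1)h)$. This proves (4).

On the polydisc of radius $3\rho/4$, Cauchy's estimates bound the first two derivatives of $V$ independently of $k$. On the polydisc of radius $\rho/2$, Taylor's formula then gives the following, each up to $O_\rho(h^2)$:

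- $v$ equals $V+h(\nabla V)V$;
- the exponent in (3) equals $-g\cdot V-h\,g^\top(\nabla V)V-\frac h2V^\top(\nabla g)V$;
- the reciprocal of the determinant equals $1+h\operatorname{div}V$.

Together these prove (5). ∎

**Proof of Lemma 2.** We have $g=y+O(|y|^2)$ and
$$\Phi_0=g^\top\big(\tfrac12K\,\mathbb E[GG^\top]K-K\big)g-\tfrac16\mathbb E(g^\top KG)^3+O(|y|^4).$$
This gives the terms of degree at most two. Suppose first that $K_0=\Lambda$. The matrix in parentheses then vanishes at $0$, and its linear part is $Z+\frac12\mathbb E[\Gamma y\,\xi^\top+\xi(\Gamma y)^\top]$. Hence $\Pi_3\Phi_0=\tau+y^\top Zy$.

For $\Phi_1$ we use
$$V(0)=\xi,\qquad\nabla V(0)u=\Gamma u+Z(u)G(0),\qquad\mathbb E[\xi G(0)^\top]=2I,\qquad\mathbb E[\xi\xi^\top]=2\Lambda.$$
The linear part of $\Phi_1$ is the sum of four terms:
$$\begin{aligned}
\Pi_1\operatorname{div}(Kg)&=y\cdot\operatorname{div}Z+\operatorname{tr}Z+\operatorname{tr}(\Lambda\,\Pi_1\nabla g),\\
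-\mathbb E\big[(\xi\cdot y)(\operatorname{div}V(0)-\tfrac12|\xi|^2)\big]&=-2\,y\cdot\operatorname{div}Z-\mathbb E\big[(\xi\cdot y)(\operatorname{tr}\Gamma-\tfrac12|\xi|^2)\big],\\
-\mathbb E[y^\top\nabla V(0)\xi]&=-2\,y\cdot\operatorname{div}Z-\mathbb E[y^\top\Gamma\xi],\\
-\tfrac12\Pi_1\mathbb E[V^\top(\nabla g)V]&=-2\operatorname{tr}Z-\mathbb E[\xi^\top\Gamma y]-\operatorname{tr}(\Lambda\,\Pi_1\nabla g).
\end{aligned}$$
Their sum is $\mathcal BZ-\frac12\Delta\tau$, because
$$\tfrac12\Delta\tau=\mathbb E\big[\xi^\top(\Gamma+\Gamma^\top)y+(\xi\cdot y)(\operatorname{tr}\Gamma-\tfrac12|\xi|^2)\big].$$
For general $K_0$, the same expansions show that $\Pi_3\Phi_0$ and $\Pi_1\Phi_1$ are polynomial in $K_0$ and affine in $Z$. They have bounded coefficients and involve no higher derivatives of $K$. The bound on $e$ and $e'$ follows. ∎

## Appendix B. Confinement and Coupling

Appendices B–D prove Proposition 4. Constants may now depend on $\rho$ and $L$, except for $C_1$, which depends only on $M$ and $D$. The condition $k+1\le cN$ lets us take $N$ large.

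The field (6) satisfies $\|K-\Lambda\|\le\sqrt\rho$ and $\|\nabla K\|\le C_1/\sqrt\rho$, and it equals $\Lambda$ outside $[-\rho,\rho]^D$. Thus $\|\nabla V\|\le C$ everywhere. Each $T$ is therefore a diffeomorphism of $\mathbb R^D$ with $|\log\det\nabla T|\le Ch$. On $[-\rho/4,\rho/4]^D$ the cutoff does not affect (3), so the power series of Lemma 1 describe $P$ there.

*Confinement.* Let $s(\theta)=\theta^\top\Lambda^{-1}\theta$ and $\mathcal V=(1+s)^{\kappa N}$, with $\kappa>0$ small. Put
$$X=\frac{-2\theta^\top\Lambda^{-1}V+hV^\top\Lambda^{-1}V}{1+s},\qquad\mu=\min(1,|\theta|^2),\qquad\nu=\frac{1+\mathbb E|G|^2}{1+s}.$$
Since $|G|\le M(1+|\theta|)$, both $X$ and $\nu$ are bounded. For small $\rho$, Assumption 3 gives $\theta^\top\Lambda^{-1}Kg\ge\frac12\theta\cdot g$. Consequently
$$\mathbb EX\le\nu(-c\mu+Ch),\qquad\mathbb EX^2\le C\nu(\mu+h^2).$$
For small $\kappa$ we have $\mathcal V(T\theta)/\mathcal V(\theta)=(1+hX)^{\kappa N}\le1+\kappa X+\kappa^2X^2$, and so
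$$\mathbb E\mathcal V(T\theta)-\mathcal V(\theta)\le\kappa\nu\,\mathcal V(\theta)(-c\mu+Ch).$$
If $|\theta|^2\ge C'h$ with $C'$ large, the right side is at most $-\kappa h\mathcal V/(1+s)\le-\kappa h\sqrt{\mathcal V}$. Otherwise $\mathcal V\le C$. In both cases
$$\mathbb E\mathcal V(T\theta)\le\mathcal V(\theta)-\kappa h\sqrt{\mathcal V(\theta)}+Ch. \tag{10}$$

Summing (10) shows that $\limsup_t\frac1t\sum_{j<t}\mathbb E\sqrt{\mathcal V(\theta_j)}\le C$ from every starting point. The chain is Feller, so the Krylov–Bogolyubov argument gives a stationary law. For any stationary $q$, apply the same bound to truncations of $\sqrt{\mathcal V}$ and integrate over the starting point. This gives $\int\sqrt{\mathcal V}\,dq\le C$.

For the Gaussian start, $\mathbb E\mathcal V(\theta_0)\le\mathbb Ee^{\kappa Ns(\theta_0)}\le C$, and (10) gives $\mathbb E\mathcal V(\theta_t)\le C(1+ht)$. So for either start and any fixed $r>0$,
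$$\mathbb E|\theta_t|^4\le C(1+ht),\qquad\mathbb E\big[(1+|\theta_t|)\mathbf 1_{|\theta_t|>r}\big]\le C(1+ht)e^{-c_rN}. \tag{11}$$

*Coupling.* On $[-\rho,\rho]^D$ we have $\|\nabla(Kg)-\Lambda\|\le C_1\sqrt\rho$. For two points of this cube and a common minibatch, it follows that
$$\mathbb E|T\theta-T\theta'|^2\le(1-\lambda h)|\theta-\theta'|^2.$$
Run $\theta_t$ from the Gaussian start and $\theta'_t$ from $q$, with common minibatches. By (11), both stay in the cube for $N^2$ steps except with probability $e^{-cN}$. Use the contraction on the event that they stay, and Cauchy–Schwarz with (11) on its complement. For some $c_1>0$ this gives
$$\mathbb E|\theta_{N^2}-\theta'_{N^2}|\le e^{-4c_1N}. \tag{12}$$

## Appendix C. Evolution of the Density

We approximate $p_t/f$ by polynomials, in a norm adapted to the width of the posterior.

### C.1 A Weighted Norm

We will choose $R\ge2\sqrt M$ large, then $\beta$ small, and finally $(k+1)/N$ small. Put
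$$J=\lfloor\beta N\rfloor,\qquad r_m=R\sqrt{h\min(m,J)},\qquad\gamma_m=r_1\cdots r_m,\qquad\gamma_0=1,$$
and require $r_J\le\rho/4$ and $k+3\le J$. Define
$$\|u\|_*=\sum_\alpha|u_\alpha|\gamma_{|\alpha|},\qquad[u]=\|u-u(0)\|_*,\qquad\mathcal C=[-r_J/4,\,r_J/4]^D.$$
Three estimates will be used:
$$\sup_{\mathcal C}|u-\Pi_{\le J}u|\le2^{-J}\|u\|_*, \tag{13}$$
$$\|u\mathbf 1_{\mathcal C}\|_{L^2(f)}\le C\|u\|_*, \tag{14}$$
$$\|y^\alpha F\|_*\le\gamma_{|\alpha|+j}\,\rho^{-j}\|F\|_\rho\quad\text{if $F$ has no terms of degree below $j$}. \tag{15}$$

For $m=|\alpha|>J$ we have $\gamma_m=r_J^m\sqrt{J!/J^J}\ge(r_J/2)^m$. Hence $|y^\alpha|\le2^{-m}\gamma_m$ on $\mathcal C$, which gives (13) and handles these degrees in (14). For $m\le J$, (2) gives $f\le CN^{D/2}e^{-N|y|^2/(4M)}$ on $\mathcal C$, so that
$$\int_{\mathcal C}fy^{2\alpha}\le C(4Mh)^mm!\le C\gamma_m^2.$$
This completes (14). Finally, (15) holds because every $r_m$ is at most $\rho$.

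Set $\eta=N\|\Phi\|_*$. From (7), (15), $\|\Phi\|_\rho\le C$ and $r_m\ge\sqrt h$,
$$[\Phi]\le\gamma_{k+3}\big(L(k+2)+C\rho^{-k-3}\big).$$
Both $Pf$ and $f$ have mass one, and $T(\frac12\mathcal C)\subset\mathcal C$. Hence $|\int_{\mathcal C}f\Phi|\le f((\frac12\mathcal C)^c)\le e^{-cN}$. By (14), $|\Phi(0)|\le C[\Phi]+e^{-cN}$. Since $\gamma_{k+3}^2\le(R^2h(k+3))^{k+3}$, we conclude that
$$\eta^2\le\big(C(k+1)/N\big)^{k+1}+e^{-cN}. \tag{16}$$
In particular, once $R$ and $\beta$ are fixed, $\eta$ can be made as small as we wish.

### C.2 Contraction

**Lemma 9.** *For $1\le m=|\alpha|\le J$, we have $\|Qy^\alpha\|_*\le(1-\lambda h/2)\gamma_m$.*

**Proof.** The constants in this proof do not depend on $R$ or $\beta$. With $b=\mathbb E[wv]$, the binomial formula gives
$$Qy^\alpha=y^\alpha+h\,b\cdot\nabla y^\alpha+\Phi y^\alpha+\sum_{\alpha'\le\alpha,\ |\alpha'|\ge2}\binom\alpha{\alpha'}h^{|\alpha'|}y^{\alpha-\alpha'}\,\mathbb E[wv^{\alpha'}].$$

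*The first two terms.* Lemma 1 gives $\|b\|_\rho\le C$, $b(0)=O(h)$ and
$$\Pi_1b=(K_0-K_0\Omega K_0)y+O(h)=-\Lambda y+\Xi y,\qquad\|\Xi\|\le C_1\sqrt\rho+Ch.$$
The part $-\Lambda y$ turns $y^\alpha$ into $(1-h\sum_i\alpha_i\lambda_i)y^\alpha$. For small $\beta$ this factor lies in $[0,1-\lambda hm]$. By (15), the other parts of $b$ contribute at most
$$hm\big(Ch\gamma_{m-1}+\sqrt D\,\|\Xi\|\gamma_m+C\gamma_{m+1}\big)\le hm\gamma_m\big(C\sqrt h+C_1\sqrt\rho+Cr_J\big).$$

*The third term.* For $j\le2$ we have $\gamma_{m+j}\le\binom{m+j}j^{1/2}\gamma_m\gamma_j\le2m\gamma_m\gamma_j$. The part of $\Phi$ of degree at most two therefore contributes at most $2\eta\,hm\gamma_m$. By (15), the rest contributes at most $C\gamma_{m+3}\le CR^2r_J\,hm\gamma_m$.

*The sum.* We have $\|\mathbb E[wv^{\alpha'}]\|_\rho\le C^{|\alpha'|+1}$ and $\gamma_{m-j}/\gamma_m=(R^2h)^{-j/2}\sqrt{(m-j)!/m!}$. The norm of the sum is thus at most
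$$C\sum_{j=2}^m\binom mj(Ch)^j\gamma_{m-j}\le C\gamma_m\sum_{j\ge2}\frac{(C\sqrt{hm}/R)^j}{j!}\le\frac{C\,hm\gamma_m}{R^2}.$$

Altogether,
$$\frac{\|Qy^\alpha\|_*}{\gamma_m}\le1-hm\Big(\lambda-C_1\sqrt\rho-\frac C{R^2}-CR^2r_J-2\eta-C\sqrt h\Big).$$
Choosing $\rho$, $R$, $\beta$ and $(k+1)/N$ in this order makes the bracket at least $\lambda/2$. ∎

### C.3 The Approximating Polynomials

Define
$$u_0=\Pi_{\le J}(p_0/f),\qquad u_{t+1}=\Pi_{\le J}Qu_t,\qquad\varepsilon_t=\|p_t-fu_t\mathbf 1_{\mathcal C}\|_{L^1}.$$

The ratio $p_0/f$ is a bounded constant times $\exp\{N(\mathcal L-|y|^2/2)\}$, so $\|p_0/f\|_r\le Ce^{CNr^3}$ for $r\le\rho$. Taking $r=4r_m$ and using $\gamma_m\le r_m^m$ gives, for small $\beta$,
$$\|\Pi_m(p_0/f)\|_*\le C4^{-m}e^{CR^2r_Jm}\le C2^{-m}.$$
Thus $\|u_0\|_*\le C$. By (13) and the Gaussian tail bound, $\varepsilon_0\le e^{-c_0N}$ for some $c_0>0$.

Lemma 9 and $Q1=1+\Phi$ give $\|Qu_t\|_*\le2\|u_t\|_*$ and
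$$[u_{t+1}]\le(1-\lambda h/2)[u_t]+h\eta\,|u_t(0)|. \tag{17}$$

Next we compare $P(fu_t\mathbf 1_{\mathcal C})$ with $fu_{t+1}\mathbf 1_{\mathcal C}$. On $\frac34\mathcal C$ the former equals $fQu_t$, so (13) bounds the difference. Outside $\frac34\mathcal C$, the two functions have total $L^1$ norm at most
$$\int_{\mathcal C\setminus\frac12\mathcal C}f\,(|u_t|+|u_{t+1}|),$$
because $T(\frac12\mathcal C)\subset\frac34\mathcal C$. By Cauchy–Schwarz, (14) and (2), this integral is at most $e^{-cN}\|u_t\|_*$. Since $P$ does not increase $L^1$ norms, after decreasing $c_0$ we get
$$\varepsilon_{t+1}\le\varepsilon_t+e^{-c_0N}\|u_t\|_*. \tag{18}$$
Finally, $|\int_{\mathcal C}fu_t-1|\le\varepsilon_t$ and (14) give
$$|u_t(0)-1|\le C\big([u_t]+\varepsilon_t+e^{-c_0N}\big). \tag{19}$$

As long as $\varepsilon_t\le1$, inserting (19) into (17) gives $[u_{t+1}]\le(1-\lambda h/4)[u_t]+Ch\eta$, because $\eta$ is small. So $\|u_t\|_*$ stays bounded, and (18) closes an induction on $t$. For all $t\le e^{c_0N/5}$ we obtain $[u_t]\le C(e^{-\lambda ht/4}+\eta)$, and hence
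$$\varepsilon_t\le C(t+1)e^{-c_0N},\qquad d_t^2:=\int f\,(u_t\mathbf 1_{\mathcal C}-1)^2\le C\big(e^{-\lambda ht/2}+\eta^2+e^{-cN}\big). \tag{20}$$

## Appendix D. Bounds on the Divergence

**Lemma 10.** *Let $p$ and $f>0$ be probability densities with respect to any measure, and let $u$ be a real function. Put $\varepsilon=\int|p-fu|$ and $\mathcal I=\int p\log_+^2(p/f)$, and suppose $\mathcal I<\infty$. Then*
$$KL(p\|f)\le4\int f(u-1)^2+2\varepsilon+\sqrt{2\varepsilon\mathcal I}.$$

**Proof.** With $z=p/f$ we have $KL(p\|f)=\int f\varphi(z)$, where $\varphi(z)=z\log z-z+1$. Where $|z-1|\le2|u-1|$, use $\varphi(z)\le(z-1)^2$. On the complement, $|z-1|\le2|z-u|$, so the integral of $f|z-1|$ there is at most $2\varepsilon$. On that set use $\varphi(z)\le|z-1|(1+\log_+z)$ and Cauchy–Schwarz. ∎

**Proof of Proposition 4.** For all $x>0$ we have $(Cx)^{xN}\ge e^{-N/(eC)}$. Any term $e^{-cN}$ can therefore be absorbed into $\mathcal E_k$ by enlarging $C$. By (16), so can any constant multiple of $\eta^2$.

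*Part (a).* The Jacobian bound of Appendix B gives $\sup p_t\le e^{Cht}\sup p_0$. With (2), this yields $\log_+(p_t/f)\le C(1+ht+N|\theta|^2)$, and (11) gives $\mathcal I\le C(N+t)^2$. By (20), $\sqrt{\varepsilon_t\mathcal I}\le CNe^{-c_0N/5}$ for $t\le e^{c_0N/5}$. Lemma 10 with $u=u_t\mathbf 1_{\mathcal C}$ proves (a).

*Part (b).* Existence was shown in Appendix B. Take $t=N^2$, so that $d_t^2\le C\eta^2+e^{-cN}$. By (2), $\int|\theta|^2f\le Ch$. Using (11), (12) and Cauchy–Schwarz,
$$W_1(q,f)\le e^{-4c_1N}+\int|\theta|\,|p_t-f|\le e^{-cN}+C\sqrt h\,d_t.$$
This is the Wasserstein bound.

Now let $e^{-c_1N}\le\sigma\le1$. Let $E$ be the set of points of $\mathcal C$ within $e^{-2c_1N}$ of a cell boundary. Its volume is at most $Ce^{-c_1N}$, so $f(E)\le e^{-cN}$ by (2). By (14),
$$p_t(E\cup\mathcal C^c)\le\varepsilon_t+Cf(E)^{1/2}\le e^{-cN}.$$
Together with (12) and Markov's inequality, this shows that $\theta_t$ and $\theta'_t$ lie in the same cell except with probability $e^{-cN}$.

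Apply Lemma 10 on the set of cells, to the cell probabilities of $q$ and $f$. Take $u$ to be the $f$-average of $u_t\mathbf 1_{\mathcal C}$ over each cell. We have just shown that $\varepsilon\le e^{-cN}$, and Jensen's inequality bounds the quadratic term by $4d_t^2$. By (2), the cell containing $\theta$ has posterior mass at least $c\sigma^De^{-CN(1+|\theta|^2)}$. Since $q$ has a bounded fourth moment, $\mathcal I\le CN^2$. Therefore $KL_\sigma(q\|f)\le4d_t^2+e^{-cN}\le\mathcal E_k$. ∎
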